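# Efficient estimation from small subsamples for Cox models with large-scale length-biased right-censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling for the Cox model with length-biased right-censored data reads all $n$ records to choose $r=o(n)$ of them, and estimates the regression parameter at rate $r^{-1/2}$. We show that the same order of computation suffices for rate $n^{-1/2}$ and for the semiparametric efficiency bound of the full likelihood. The proposed two-step estimator reads the data once, in disjoint subsamples of size $r$. It takes $O(n\log r)$ operations and stores $O(r)$ numbers, and $r$ may tend to infinity arbitrarily slowly. The baseline hazard need not be smooth, censoring may depend on the covariates in an unknown way, and neither is estimated. The main step is to prove that weighted partial likelihood scores and explicit control variates together span the efficient score. Conversely, unbiased estimating equations on $r$ records have excess variance at least of order $1/r$. We also correct the variance in the existing central limit theorem for the subsample estimator. An exact example shows that the gain over the full-data estimator targeted by existing subsampling can be arbitrarily large.

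## 1. Introduction

The proportional hazards model of Cox (1972) relates covariates to a failure time and leaves the baseline hazard unspecified. It is now fitted to registries with millions of records. At that scale it matters how often a method reads the data and how much it keeps in memory.

Many registries are prevalent cohorts, which enrol only subjects who are still alive at recruitment. Under stable incidence the recorded lifetimes are length-biased. The partial likelihood with delayed entry remains valid (Wang, Brookmeyer and Jewell, 1993), but it discards the information in the entry times. Tsai (2009), Qin and Shen (2010) and Huang and Qin (2012) proposed estimating equations that use the length-biased structure. These are not efficient in general. The established route to efficiency is the full likelihood, which Qin et al. (2011) and Liu et al. (2016) maximize by EM algorithms that repeatedly update a nonparametric baseline hazard over the whole sample.

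Optimal subsampling (Wang, Zhu and Ma, 2018) has been developed for ordinary right-censored data by Keret and Gorfine (2023), Zhang et al. (2024) and Han et al. (2026), among others. For such data, the precision of the full partial likelihood can be recovered by a correction computed from all records (Wang, Zeng and Lin, 2024; Su and Wang, 2025). It can also be approached with mini-batch partial likelihoods (Tarkhan and Simon, 2020; Zeng et al., 2024). Under length bias, however, the partial likelihood is itself inefficient.

Feng et al. (2026) introduced optimal subsampling for length-biased data. Their main theorem states that a weighted subsample of size $r$ approximates the full-data estimator of Qin and Shen (2010) with an asymptotically normal error of order $r^{-1/2}$. Censoring is assumed independent of the covariates. Their algorithm computes a sampling probability for every record, at a cost of order $n\log r_0$ for a pilot sample of size $r_0$.

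This paper improves both the rate and the target of that theorem. Our main result, Theorem 3, gives an estimator with
$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\mathcal I^{-1}),$$
where $\mathcal I$ is the efficient information of the full likelihood. Instead of computing sampling probabilities, the pass through the data accumulates estimating functions on small subsamples.

A bias in these functions would not average out, so they must be exactly unbiased for every baseline hazard and censoring law. Theorem 2 shows that an explicit family of such functions is rich enough for efficiency. We combine them by the generalized method of moments (Hansen, 1982), with a growing number of moments as in Chamberlain (1987) and a regularized weight matrix as in Carrasco and Florens (2000). Theorem 4 shows that the subsample size must diverge for such a construction to be efficient.

Section 2 gives the model, the algorithm and the theorems. Section 3 compares variances in an example, and Section 4 concludes. The proofs are in the Appendix.

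## 2. Data and models

### 2.1. Length-biased right-censored data

In the target population, the hazard given the covariate $X=x\in\mathbb R^p$ is $\lambda_0(t)\theta(x)$, where $\theta(x)=\exp(\beta_0^\top x)$. Write $\Lambda_0(t)=\int_0^t\lambda_0$, and let $S_x$, $f_x$ and $\mu(x)$ be the corresponding survival function, density and mean.

For a sampled subject, let $A$ be the time from onset to recruitment, $V$ the residual lifetime and $T=A+V$. Length-biased sampling means that, given $X=x$, the pair $(A,V)$ has density
$$f_x(a+v)/\mu(x),\qquad a,v>0. \tag{1}$$
Let $C$ be the residual censoring time, and put $U=\min(V,C)$, $Y=A+U$ and $\delta=I(V\le C)$. The data are independent copies $O_1,\dots,O_n$ of $O=(A,Y,\delta,X)$, with law $P$ and empirical measure $\mathbb P_n$. The dimension $p$ is fixed. We write $\theta=\theta(X)$, and $x^{\otimes0}=1$, $x^{\otimes1}=x$, $x^{\otimes2}=xx^\top$.

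Define
$$N(t)=\delta I(Y\le t),\qquad R(t)=I(A<t\le Y),\qquad M(t)=N(t)-\int_0^tR\,\theta\,d\Lambda_0 .$$
We take $C$ to be independent of $(A,V)$ given $X$. Then $M$ is a martingale conditionally on $(A,X,C)$. With $S_c(u\mid x)=P(C>u\mid X=x)$ and $w_x(t)=\int_0^tS_c(u\mid x)\,du$, formula (1) gives
$$E\{R(t)\mid X=x\}=\frac{w_x(t)S_x(t)}{\mu(x)},\qquad E\{dN(t)\mid X=x\}=\frac{w_x(t)f_x(t)}{\mu(x)}\,dt. \tag{2}$$

To describe the existing estimators, suppose that $w_x=w$ does not depend on $x$ and is known, as it is treated in the proofs of Feng et al. (2026). Fix a horizon $\tau$ and put $\omega(O)=\delta/w(Y)$. For a finite measure $\mathbb Q$ on records, let
$$S^{(l)}(t,\beta;\mathbb Q)=\mathbb Q\{\omega I(Y\ge t)e^{\beta^\top X}X^{\otimes l}\},\qquad \bar X=S^{(1)}/S^{(0)},$$
$$\mathcal U(\beta;\mathbb Q)=\mathbb Q\big[\delta I(Y\le\tau)\{X-\bar X(Y,\beta;\mathbb Q)\}\big],\qquad \Psi(\beta;\mathbb Q)=-\partial\,\mathcal U/\partial\beta^\top .$$
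The estimator $\hat\beta_{full}$ of Qin and Shen (2010) solves $\mathcal U(\beta;\mathbb P_n)=0$. The subsample estimator $\hat\beta_{sub}$ solves $\mathcal U(\beta;\mathbb P^*)=0$. Here $\mathbb P^*$ is formed by drawing $r$ records with replacement, with probabilities $\pi_1,\dots,\pi_n$, and giving each draw of record $i$ the mass $(rn\pi_i)^{-1}$.

### 2.2. Asymptotic properties and subsampling

The model consists of all laws of the above form that satisfy the following conditions.

**Assumption 1.** For some $t_+\in(0,\infty]$, $\Lambda_0$ is finite on $[0,t_+)$ and tends to infinity as $t\uparrow t_+$. The time $C$ takes values in $(0,\infty]$ and is independent of $(A,V)$ given $X$.

**Assumption 2.** The covariates are bounded, and scaled so that $\|X\|\le1$. The matrix $\operatorname{Var}(X)$ is positive definite. The parameter $\beta_0$ is interior to a known compact convex set $\Theta$.

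**Assumption 3.** For some $0<\theta_*<\operatorname{ess\,inf}\theta(X)$, we have $\int_0^{t_+}\exp\{-\theta_*\Lambda_0(t)\}\,dt<\infty$.

Assumption 3 slightly strengthens the condition $\mu(x)<\infty$ required by (1), and it lets us use the whole time axis. It holds if $t_+<\infty$ or $\Lambda_0(t)/\log t\to\infty$, and hence for every Weibull baseline. The function $\lambda_0$ may be discontinuous, unbounded, or zero on intervals.

We first settle what a single weighted subsample achieves. For records $o=(a,y,\delta,x)$ and $o'=(a',y',\delta',x')$, define
$$\chi(o,o')=\delta I(y\le\tau\wedge y')\,\omega(o')e^{\beta^\top x'}\frac{x'-\bar X(y)}{S^{(0)}(y)},$$
$$\eta(o';\beta,\mathbb Q)=\delta'I(y'\le\tau)\{x'-\bar X(y')\}-\int\chi(o,o')\,\mathbb Q(do), \tag{3}$$
where $\bar X$ and $S^{(0)}$ are evaluated at $(\beta,\mathbb Q)$. Put $\eta_i=\eta(O_i;\hat\beta_{full},\mathbb P_n)$ and $\Psi_n=\Psi(\hat\beta_{full};\mathbb P_n)$. Let $\eta_0$, $\Psi_0$ and $\bar x$ denote $\eta$, $\Psi$ and $\bar X$ at $(\beta_0,P)$. By (2),
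$$\eta_0(O)=\delta I(Y\le\tau)\{X-\bar x(Y)\}-\omega\theta\int_0^{Y\wedge\tau}\{X-\bar x(t)\}w(t)\,d\Lambda_0(t). \tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $C$ is independent of $X$, $w$ is known, $\tau<t_+$ and $\Lambda_0(\tau)>0$.*

*(a) We have $\sqrt n(\hat\beta_{full}-\beta_0)=\Psi_0^{-1}n^{-1/2}\sum_i\eta_0(O_i)+o_P(1)$. Moreover, $\Psi_n\to\Psi_0$ and $n^{-1}\sum_i\|\eta_i-\eta_0(O_i)\|^2\to0$ in probability.*

*(b) Suppose that $\max_i(n\pi_i)^{-1}=O_P(1)$ and $r,n\to\infty$. Then the bounded Lipschitz distance between the conditional law of $\sqrt r(\hat\beta_{sub}-\hat\beta_{full})$ given the data and*
$$N(0,\Psi_n^{-1}\Gamma_\pi\Psi_n^{-1}),\qquad \Gamma_\pi=\frac1{n^2}\sum_{i=1}^n\frac{\eta_i^{\otimes2}}{\pi_i},$$
*tends to zero in probability.*

**Remark 1.** The residual (4) is that of Qin and Shen (2010), and part (b) is the length-biased analogue of the result of Zhang et al. (2024). Theorem 1 of Feng et al. (2026) keeps only the first term of (3). Its proof replaces the subsample risk-set mean by the full-data mean, but their difference is of order $r^{-1/2}$ and contributes to the limit. Section 3 gives a counterexample to their variance formula.

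By the Cauchy–Schwarz inequality, the trace of the correct variance is minimized by $\pi_i\propto\|\Psi_n^{-1}\eta_i\|$. By (a), the minimum tends to $(E\|\Psi_0^{-1}\eta_0\|)^2>0$. No choice of probabilities in (b) therefore improves the rate $r^{-1/2}$.

From now on the law of $C$ given $X$ is unknown and there is no horizon $\tau$. For a bounded function $g(t,x)$, put $H_g=\int_0^Ag(t,X)\,d\Lambda_0(t)$ and
$$\ell(g)=\int g(t,X)\,dM(t)-\theta\{H_g-E(H_g\mid X)\}. \tag{5}$$
This is the full-likelihood score for multiplying the hazard by $e^{\epsilon g}$; see Lemma 1. In particular, $\ell(X)=X\ell(1)$ is the score for $\beta$.

Let $\mathcal H$ be the closure in $L_2(P)$ of $\{\ell(h):h=h(t)\text{ bounded}\}$, and let $\Pi_{\mathcal H}$ be the orthogonal projection onto it. The efficient score and information are
$$\tilde\ell=\ell(X)-\Pi_{\mathcal H}\ell(X),\qquad \mathcal I=E\tilde\ell^{\otimes2}.$$
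By the convolution theorem, no regular estimator has asymptotic variance below $\mathcal I^{-1}$. An asymptotically linear estimator with influence function $\mathcal I^{-1}\tilde\ell$ is regular and attains this bound (van der Vaart, 1998, Sections 25.3–25.4).

We use two families of estimating functions. Both are indexed by $\iota=(j,k,\alpha)$, where $j,k\ge0$ are integers and $x^\alpha$ is a monomial in $x$, possibly constant. Let $b_\iota(t,a,x)=x^\alpha e^{-jt-ka}$. For a subsample $B$, the first family consists of the weighted partial likelihood scores
$$\xi_{B,\iota}(\beta)=\sum_{i\in B}\int\{b_\iota(t,A_i,X_i)-\bar b_{B,\iota}(t,\beta)\}\,dN_i(t), \tag{6}$$
where, with $0/0=0$,
$$\bar b_{B,\iota}(t,\beta)=\frac{\sum_{i\in B}R_i(t)e^{\beta^\top X_i}b_\iota(t,A_i,X_i)}{\sum_{i\in B}R_i(t)e^{\beta^\top X_i}}.$$
With $F_j(a)=\int_0^ae^{-(j+1)v}dv$, the second family consists of the control variates
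$$\zeta_\iota(O)=X^\alpha\{\delta F_j(A)F_k'(U)-F_j'(A)F_k(U)\}. \tag{7}$$
These have mean zero by an integration by parts in the manner of Stein (1972), because $A$ is uniform on $(0,T)$ given $(T,C,X)$. Huang and Qin (2012) exploit a consequence of the same uniformity, the exchangeability of $A$ and $V$.

Neither (6) nor (7) involves $\Lambda_0$ or the censoring law. When $B$ is large, the contribution of one record to (6) at $\beta_0$ is close to
$$\phi_\iota(O)=\int\{b_\iota(t,A,X)-e_\iota(t)\}\,dM(t),\qquad e_\iota(t)=\frac{E\{R(t)\theta\, b_\iota(t,A,X)\}}{E\{R(t)\theta\}}.$$

**Theorem 2.** *Under Assumptions 1–3, every coordinate of $\tilde\ell$ lies in the closed linear span of the functions $\phi_\iota$ and $\zeta_\iota$ in $L_2(P)$.*

Fix an enumeration of all the indices such that the first $p$ functions $b_\iota$ are $x_1,\dots,x_p$. Let $\xi_B(\beta)\in\mathbb R^{2K}$ list $\xi_{B,\iota}(\beta)$ for the first $K$ indices, followed by $\sum_{i\in B}\zeta_\iota(O_i)$ for the same indices. A dot denotes the derivative in $\beta$.

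**Algorithm 1 (two-step estimation in one pass).**

*Input.* A subsample size $r$, a number of indices $K$ and a ridge parameter $\rho$.

*Step 1.* Read $n_0=\lfloor n^{3/4}\rfloor$ pairs of records, one pair at a time. Let $u_l(\beta)$ be the first $p$ coordinates of $\xi_B(\beta)$ for the $l$th pair. Starting from any $\beta^{(0)}\in\Theta$, let $\beta^{(l)}$ be the Euclidean projection onto $\Theta$ of
$$\beta^{(l-1)}+l^{-8/9}u_l(\beta^{(l-1)}).$$
Put $\check\beta=\beta^{(n_0)}$.

*Step 2.* Read the remaining records in $m=\lfloor(n-2n_0)/r\rfloor$ consecutive subsamples $B$ of size $r$. Discard each subsample after adding its contribution to
$$\bar\xi=\frac1{mr}\sum_B\xi_B(\check\beta),\qquad \hat D=-\frac1{mr}\sum_B\dot\xi_B(\check\beta),\qquad \hat\Omega=\frac1{mr}\sum_B\xi_B(\check\beta)^{\otimes2}.$$

*Output.* With $\hat W=(\hat\Omega+\rho\,\mathrm{Id})^{-1}\hat D$ and $\hat J=\hat W^\top\hat D$, return
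$$\hat\beta=\check\beta+\hat J^{-1}\hat W^\top\bar\xi,\qquad \hat\Sigma=\hat J^{-1}\hat W^\top\hat\Omega\hat W\hat J^{-1}.$$

Step 1 is a delayed-entry version of the stochastic gradient method of Tarkhan and Simon (2020). The matrix $\hat J$ is invertible with probability tending to one, and the output may be defined arbitrarily otherwise.

**Assumption 4.** The deterministic sequences $r$, $K$ and $\rho$ satisfy $2\le r\le n^{1/3}$, $K\ge p$, $0<\rho\le1$ and $K^3r=o(\rho^2n^{2/3})$.

**Theorem 3.** *Let Assumptions 1–4 hold and let $n\to\infty$.*

*(a) There are bounded deterministic matrices $\Sigma_n\succeq\mathcal I^{-1}$ such that $\hat\Sigma-\Sigma_n\to0$ in probability, and*
$$\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,\mathrm{Id}).$$

*(b) If $r\to\infty$, $K\to\infty$ and $\rho\to0$, however slowly, then $\Sigma_n\to\mathcal I^{-1}$ and*
$$\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}\tilde\ell(O_i)+o_P(1)\xrightarrow{d}N(0,\mathcal I^{-1}).$$
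*Thus $\hat\beta$ is regular and semiparametrically efficient.*

*(c) The algorithm reads each record at most once and stores $O(r+K^2)$ numbers. It takes $O\{n(\log r+K+K^2/r)+K^3\}$ operations, counting the evaluation of an elementary function as one operation.*

**Remark 2.** For any $r\to\infty$ with $r\le n^{1/3}$, take $K=\max(p,\lceil\log r\rceil)$ and $\rho=n^{-1/7}$. Then (b) holds with $O(n\log r)$ operations and $O(r)$ storage. Part (a) gives valid root-$n$ inference even for $r=2$.

The next corollary compares $\hat\beta$ with the full-data estimator that Feng et al. (2026) approximate. Write $\Sigma_{full}=\Psi_0^{-1}E(\eta_0^{\otimes2})\Psi_0^{-1}$ for the asymptotic variance of that estimator.

**Corollary 1.** *Under the conditions of Theorems 1(a) and 3(b), $\Sigma_{full}\succeq\mathcal I^{-1}$ and*
$$\sqrt n(\hat\beta-\hat\beta_{full})\xrightarrow{d}N(0,\Sigma_{full}-\mathcal I^{-1}).$$

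Finally, a better choice of estimating functions cannot remove the condition $r\to\infty$. Call $\psi(O_1,\dots,O_r;\beta)$ an *unbiased subsample function* if it is bounded together with its first two derivatives in $\beta$, and has mean zero at the true parameter under every law in the model. If $\psi$ is $\mathbb R^p$-valued and $D_\psi=-r^{-1}E\dot\psi(\beta_0)$ is nonsingular, its sandwich variance per record is
$$\Sigma_\psi=r^{-1}E\{D_\psi^{-1}\psi(\beta_0)\}^{\otimes2}.$$

**Theorem 4.** *Under Assumptions 1–3, $\bar v=\operatorname{ess\,sup}E\{\ell(1)^2\mid X\}$ is finite and positive, and every such $\psi$ satisfies*
$$\Sigma_\psi\succeq\mathcal I^{-1}+\frac{1}{r\bar v}\operatorname{Var}(X)^{-1}.$$
*The same bound holds for $\Sigma_n$ in Theorem 3.*

## 3. Numerical comparison

The values in this section are exact asymptotic calculations. Let $X=\pm1$ with equal probabilities, $\beta_0=0$, $\lambda_0=1$ and $C=c_0\in(0,\infty]$. Then $A$ and $V$ are independent standard exponential variables, and a failure is observed with probability $d=1-e^{-c_0}$.

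The score $\ell(X)=X\{\delta-U-(A-1)\}$ is orthogonal to $\mathcal H$, because $X$ is centred and independent of $(A,Y,\delta)$. Hence $\mathcal I=1+d$.

Here $w(y)=y\wedge c_0$ and $\bar x=0$. As $\tau\to\infty$, we have $\Psi_0\to d$, and (2) and (4) give
$$\begin{aligned}E\eta_0^2\to\gamma&=\int_0^{c_0}\Big(1-\frac y2\Big)^2ye^{-y}dy+c_0\int_{c_0}^\infty\Big(1-y+\frac{c_0}2\Big)^2e^{-y}dy\\&=\frac12-e^{-c_0}\Big(\frac12-\frac{c_0}2-\frac{c_0^2}4\Big),\end{aligned}$$
with $\gamma=1/2$ for $c_0=\infty$.

Under uniform sampling, Theorem 1 shows that $\sqrt r(\hat\beta_{sub}-\hat\beta_{full})$ has limiting variance $\Sigma_{full}$, which tends to $\gamma/d^2$. The formula of Feng et al. (2026) gives $1/\Psi_0$, which tends to $1/d$. Without censoring these limits are $1/2$ and $1$. Their formula is therefore incorrect for every sufficiently large fixed $\tau$, although their Assumptions 1–4 hold.

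**Table 1.** Asymptotic variances. The two middle columns are limits as $\tau\to\infty$, with $r=o(n)$.

| Censoring rate | $\hat\beta_{sub}$, uniform | $\hat\beta_{full}$ | Algorithm 1 |
|---|---|---|---|
| 0% | $0.500/r$ | $0.500/n$ | $0.500/n$ |
| 20% | $1.079/r$ | $1.079/n$ | $0.556/n$ |
| 50% | $1.933/r$ | $1.933/n$ | $0.667/n$ |
| 80% | $4.980/r$ | $4.980/n$ | $0.833/n$ |

As $c_0\to0$, we have $\gamma/d^2\sim1/c_0$ and $\mathcal I^{-1}\to1$. The gain over $\hat\beta_{full}$ is thus unbounded. So is the gain over the full-data partial likelihood with delayed entry, whose variance is $1/(dn)$.

The example also shows how the two families recover the information in the entry times. With $\varphi(u)=1-e^{-ku}$,
$$X\{\delta A\varphi'(U)-\varphi(U)\}-\int XA\,\varphi'(t-A)\,dM(t)=X(A-1)\varphi(U).$$
The left side is a control variate minus a weighted martingale score, each with variance of order $k$. As $k\to\infty$, their difference converges in $L_2$ to $X(A-1)$. Up to sign, this is the part of the score that the partial likelihood omits.

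## 4. Conclusion

For the length-biased Cox model, one pass through subsamples of slowly growing size attains the efficiency bound of the full likelihood. No baseline hazard or censoring distribution has to be estimated.

The results have three limits. They are asymptotic: we give no rate for $\Sigma_n\to\mathcal I^{-1}$ and have not studied the finite-sample choice of $K$ and $\rho$. The algorithm uses the independence of consecutive records, so a sorted file must be read in random order. Theorem 4 concerns unbiased estimating functions and is not a storage lower bound for arbitrary algorithms.

## Appendix A. Proofs

We begin with the scores of the model.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $g(t,x)=c^\top x+h(t)$ with $h$ bounded. Multiply the hazard by $e^{\epsilon g}$, keeping the law of $(X,C)$ fixed. For small $|\epsilon|$ the resulting law $P_\epsilon$ is in the model, and*
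$$\mathcal L_\epsilon:=dP_\epsilon/dP=1+\epsilon\ell(g)+O(\epsilon^2)\quad\text{in }L_2(P).$$
*Moreover, $E\{\ell(g)^2\mid X\}$ is bounded, $E(\tilde\ell\mid X,C)=0$, and $\mathcal I$ is positive definite.*

*Proof.* The strict inequality in Assumption 3 is preserved for small $|\epsilon|$. By (1),
$$\mathcal L_\epsilon=\exp\Big\{\epsilon\delta g(Y,X)-\theta\int_0^Y(e^{\epsilon g}-1)\,d\Lambda_0\Big\}\frac{\mu(X)}{\mu_\epsilon(X)},$$
where $\mu_\epsilon(x)=\int\exp\{-\theta(x)\int_0^te^{\epsilon g}d\Lambda_0\}\,dt$.

By Assumptions 2 and 3, $\mu_\epsilon$, its reciprocal and its first two $\epsilon$-derivatives are bounded uniformly in $x$ and small $\epsilon$. Since $A$ has conditional density $S_x/\mu(x)$, the derivative of $\log\mu_\epsilon(X)$ at zero is $-\theta E(H_g\mid X)$. The derivative of $\mathcal L_\epsilon$ at zero is therefore (5). Its first two derivatives are bounded by $C_1\{1+\Lambda_0(T)\}^2e^{C_1|\epsilon|\Lambda_0(T)}$ for a constant $C_1$.

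Put $\varepsilon_0=\operatorname{ess\,inf}\theta-\theta_*$. The conditional density of $T$ is $tf_x(t)/\mu(x)$, so
$$E\{e^{\varepsilon_0\Lambda_0(T)}\mid X\}=\frac{\theta}{(\theta-\varepsilon_0)\mu(X)}\int_0^{t_+} e^{-(\theta-\varepsilon_0)\Lambda_0(t)}dt$$
is bounded. This proves the expansion and the moment bound.

Both terms of (5) have mean zero given $(X,C)$, and this property passes to $L_2$ limits. Thus $\tilde\ell$ is also orthogonal to all scores for the law of $(X,C)$.

The two terms of (5) are orthogonal, so $E\ell(g)^2\ge E\{\delta g(Y,X)^2\}$. Minimizing over $h$ gives
$$c^\top\mathcal Ic\ge E\{\delta\operatorname{Var}(c^\top X\mid Y,\delta)\}.$$
By (2) and $w_x(t)>0$, the law of $X$ given $Y=t$ and $\delta=1$ is equivalent to the law of $X$. The right side is therefore positive for $c\ne0$. ∎

### Proof of Theorem 1

We treat two cases in turn by the same argument:
$$(\mathbb Q,\hat{\mathbb Q},\beta_*,n')=(P,\mathbb P_n,\beta_0,n)\quad\text{and}\quad(\mathbb P_n,\mathbb P^*,\hat\beta_{full},r).$$
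In both, $\hat{\mathbb Q}$ puts mass $a_i/n'$ at $O_i'$ for $i\le n'$. The pairs $(a_i,O_i')$ are i.i.d., conditionally on the data in the second case. They satisfy $E\{a_if(O_i')\}=\mathbb Qf$ and $0<a_i\le\kappa$, where $\kappa=1$ in the first case and $\kappa=\max_i(n\pi_i)^{-1}$ in the second.

*Consistency.* For bounded $f$, the conditional variance of $\hat{\mathbb Q}f$ is at most $\kappa\|f\|_\infty^2/n'$. Truncation then gives $\hat{\mathbb Q}f\to Pf$ in probability for every $f\in L_1(P)$.

By (2), $P\omega=E\{1/\mu(X)\}<\infty$. The functions defining $S^{(l)}$ are locally Lipschitz in $\beta$ with an integrable constant, and their positive and negative parts are monotone in $t$. They therefore have finite $L_1(P)$ bracketing numbers. Hence $S^{(l)}(t,\beta;\hat{\mathbb Q})\to S^{(l)}(t,\beta;P)$ uniformly in $t\le\tau$ and bounded $\beta$. The limit of $S^{(0)}$ is bounded away from zero because $\tau<t_+$. It follows that $\mathcal U$ and $\Psi$ converge locally uniformly.

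By (2), $\bar x(t)=E(X\mid Y=t,\delta=1)$. Thus $\mathcal U(\beta_0;P)=0$, and $\Psi_0=E\{\delta I(Y\le\tau)\operatorname{Var}(X\mid Y,\delta)\}$ is positive definite as in Lemma 1. Since $\mathcal U(\cdot;\hat{\mathbb Q})$ is the gradient of a concave function, it has a unique root with probability tending to one, and this root converges to $\beta_0$.

*Expansion.* Evaluate $\chi$, $\eta$ and $\bar X$ at $(\beta_*,\mathbb Q)$. The definition of $\bar X$ and the monotonicity of $w$ give
$$\int\chi(o,o')\,\mathbb Q(do')=0,\qquad\|\chi(o,o')\|^2\le C_2\,\omega(o)\omega(o'), \tag{A1}$$
with $C_2=O_P(1)$. Consequently $\mathbb Q\eta=\mathcal U(\beta_*;\mathbb Q)=0$, and $\|\eta\|^2\le C_3(1+\omega)$ with $C_3=O_P(1)$. We have the exact identity
$$\mathcal U(\beta_*;\hat{\mathbb Q})=\hat{\mathbb Q}[\delta I(Y\le\tau)\{X-\bar X(Y)\}]-\int\frac{S^{(0)}(y,\beta_*;\mathbb Q)}{S^{(0)}(y,\beta_*;\hat{\mathbb Q})}\Big\{\int\chi(o,o')\,\hat{\mathbb Q}(do')\Big\}\hat{\mathbb Q}(do).$$

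By (A1), the diagonal terms of the double sum contribute $O_P(1/n')$. Given $O_i'$, the off-diagonal part of the inner sum has second moment at most $C_2\kappa\,\omega(O_i')\mathbb Q\omega/n'$. The $\hat{\mathbb Q}$-integral of the norm of the inner sum is therefore $O_P(n'^{-1/2})$. The ratio tends to one uniformly, so it may be replaced by one with error $o_P(n'^{-1/2})$.

The remaining off-diagonal sum is a U-statistic whose kernel has second moment at most $C_2\kappa^2(\mathbb Q\omega)^2$. By the Hoeffding decomposition and (A1), it equals $\iint\chi(o,o')\,\mathbb Q(do)\hat{\mathbb Q}(do')+O_P(1/n')$. Thus
$$\mathcal U(\beta_*;\hat{\mathbb Q})=\hat{\mathbb Q}\eta+o_P(n'^{-1/2}).$$
By Taylor's theorem, the root is $\beta_*+\Psi_0^{-1}\hat{\mathbb Q}\eta+o_P(n'^{-1/2})$.

In the first case this is the expansion in (a). In the second, $a_i\eta(O_i')$ has conditional variance $\Gamma_\pi=O_P(1)$. For each $\varepsilon>0$ the Lindeberg sum is at most
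$$\kappa C_3\,\mathbb P_n\big[(1+\omega)I\{\kappa^2C_3(1+\omega)>\varepsilon^2r\}\big]=o_P(1),$$
which proves (b).

Finally, the uniform convergence above and the Glivenko–Cantelli theorem give $\max_i\|\eta_i-\eta_0(O_i)\|/\{1+\omega(O_i)\}=o_P(1)$. Use this bound where $\omega(O_i)$ is below a large constant, and $\|\eta\|^2\le C_3(1+\omega)$ elsewhere. This yields the last assertion of (a). ∎

### Proof of Theorem 2

Let $s\in L_2(P)$ be orthogonal to every $\phi_\iota$ and $\zeta_\iota$. It suffices to show that $E(s\tilde\ell)=0$. We repeatedly use the fact that a finite signed measure on a bounded Euclidean set vanishes if all its moments vanish.

*Step 1: the weighted scores.* Let $P_1$ be the distribution of $(Y,A,X)$ restricted to $\{\delta=1\}$, so that $P_1b=E\int b(t,A,X)R(t)\theta\,d\Lambda_0(t)$. The map $b\mapsto\int b\,dM$ is an isometry from $L_2(P_1)$ into $L_2(P)$. By the Riesz theorem there is $b_s\in L_2(P_1)$ such that $E(s\int b\,dM)=P_1(b_sb)$ for all $b$.

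Let $h(t)$ be the conditional mean of $b_s$ given $t$ under $P_1$. The function $e_\iota$ is the conditional mean of $b_\iota$, so
$$0=E(s\phi_\iota)=P_1\{b_s(b_\iota-e_\iota)\}=P_1\{(b_s-h)b_\iota\}.$$
The $b_\iota$ are all the monomials in $(e^{-t},e^{-a},x)$. Hence $b_s=h$, that is,
$$E\Big(s\int b\,dM\Big)=E\{\delta h(Y)b(Y,A,X)\}\qquad\text{for all }b\in L_2(P_1). \tag{A2}$$

By (2), $E\{R(t)\theta\}$ is bounded away from zero on compact subintervals of $(0,t_+)$. Thus $h$ is locally integrable with respect to $d\Lambda_0$. Fix $t_0\in(0,t_+)$ and put $H(t)=\int_{t_0}^th\,d\Lambda_0$. This function is locally absolutely continuous on $(0,t_+)$.

*Step 2: the control variates.* Regard $s$ as a function of $(A,U,\delta,X)$. For fixed $x$ and $a+u<t_+$, define
$$\begin{aligned}Q_1(a,u)&=S_x(a+u)S_c(u\mid x)/\mu(x),\\ Q_s(a,u)&=Q_1(a,0)\,E\{sI(U>u)\mid A=a,X=x\},\\ q_s(a,u)&=s(a,u,1,x)\,\theta(x)\lambda_0(a+u)Q_1(a,u),\end{aligned}$$
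and set all three to zero elsewhere. Given $X=x$, the function $Q_1(\cdot,u)$ is the density of $A$ on $\{U>u\}$, and $Q_s(\cdot,u)$ is the same density weighted by $s$. The function $q_s$ is the density of $(A,U)$ on $\{\delta=1\}$, weighted by $s$.

For bounded $b$, the left side of (A2) is the expectation over $X$ of
$$\iint b(a+u,a,X)\{q_s(a,u)-\theta\lambda_0(a+u)Q_s(a,u)\}\,da\,du .$$
Fubini's theorem applies because $\int R\theta\,d\Lambda_0$ is bounded by the standard exponential variable $\theta\{\Lambda_0(T)-\Lambda_0(A)\}$. Since $b$ is arbitrary, for almost every $x$,
$$q_s(a,u)=\theta(x)\lambda_0(a+u)\{Q_s(a,u)+h(a+u)Q_1(a,u)\}\quad\text{for a.e. }(a,u). \tag{A3}$$

Next, $E(s\zeta_\iota)=0$ for every monomial $X^\alpha$. Therefore, for almost every $x$ and all $j,k$,
$$E[s\{\delta F_j(A)F_k'(U)-F_j'(A)F_k(U)\}\mid X=x]=0.$$
Writing $F_j$ and $F_k$ as integrals of their derivatives turns this into
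$$\iint e^{-(j+1)a-(k+1)u}\Big\{\int_a^\infty q_s(a',u)\,da'-Q_s(a,u)\Big\}\,da\,du=0.$$
The absolute value of the expression in braces has integral at most $2E(|s|\mid X=x)$ against $e^{-a-u}\,da\,du$. Uniqueness of moments in $(e^{-a},e^{-u})$ gives
$$Q_s(a,u)=\int_a^\infty q_s(a',u)\,da'\quad\text{for a.e. }(a,u). \tag{A4}$$

*Step 3: solving the two relations.* Fix $x$ outside the exceptional null set. Take $u<t_+$ such that $S_c(u\mid x)>0$, $q_s(\cdot,u)$ is integrable, and (A3) and (A4) hold for almost every $a$. Since $C>0$, almost every sufficiently small $u>0$ qualifies. The function
$$z_u(a)=\frac{1}{Q_1(a,u)}\int_a^\infty q_s(a',u)\,da'$$
is locally absolutely continuous on $(0,t_+-u)$. We have $\partial_aQ_1=-\theta(x)\lambda_0(a+u)Q_1$, so (A3) and (A4) give
$$z_u'(a)=-\theta(x)\lambda_0(a+u)h(a+u)\quad\text{a.e.}$$
By (A4), $z_u(a)=E(s\mid A=a,X=x,U>u)$ for almost every $a$. Hence
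$$E(s\mid A=a,X=x,U>u)+\theta(x)H(a+u)$$
is almost everywhere constant in $a\in(0,t_+-u)$.

Let $u\downarrow0$ along a sequence of qualifying values. Since $U>0$ almost surely and $H$ is continuous, the expression converges to $E(s\mid A=a,X=x)+\theta(x)H(a)$ for almost every $a\in(0,t_+)$. This limit is therefore also constant in $a$. It follows that $E\{H(A)^2\mid X\}<\infty$ almost surely, and
$$E(s\mid A,X)-E(s\mid X)=-\theta[H(A)-E\{H(A)\mid X\}]. \tag{A5}$$
In particular, the right side is in $L_2(P)$.

Define
$$s_h=\int h\,dM-\theta[H(A)-E\{H(A)\mid X\}].$$
By (A2), $s-s_h$ is orthogonal to every $\int b\,dM$. By (A5), $E(s-s_h\mid A,X)=E(s\mid X)$. Thus $s-s_h$ is orthogonal to both terms of (5) for every bounded $g$, and hence to $\tilde\ell$. It remains to prove that $s_h\in\mathcal H$.

*Step 4: approximation by bounded directions.* The map $h\mapsto s_h$ is linear, and
$$Es_h^2=E\{\delta h(Y)^2\}+E[\theta^2\operatorname{Var}\{H(A)\mid X\}]. \tag{A6}$$
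We make three successive approximations in this norm. In each, the first term of (A6) for the error tends to zero by dominated convergence, so only the second needs checking.

First replace $h$ by $hI(|H|<l)$. Its primitive is $H_l=(-l)\vee(H\wedge l)$. Since $H-H_l$ is a 1-Lipschitz function of $H$, the conditional variance of $(H-H_l)(A)$ is at most that of $H(A)$. It also tends to zero as $l\to\infty$, because $E\{H(A)^2\mid X\}<\infty$. By dominated convergence we may assume that $H$ is bounded.

Next replace $h$ by $hI_{[t_1,t_2]}$, with $t_1\downarrow0$ and $t_2\uparrow t_+$. The primitives $H\{(t\vee t_1)\wedge t_2\}$ converge boundedly to $H$. So we may assume that $h$ has compact support in $(0,t_+)$, and then $h\in L_1(d\Lambda_0)$.

Finally replace $h$ by $hI(|h|\le l)$. The primitives converge uniformly as $l\to\infty$.

For bounded $h$ we have $s_h=\ell(h)$. Hence the original $s_h$ lies in $\mathcal H$, and $E(s\tilde\ell)=E(s_h\tilde\ell)=0$. ∎

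The proof of Theorem 3 needs three more lemmas, all under Assumptions 1–3. For a subsample $B$ of size $r$, write $L_B=\sum_{i\in B}\tilde\ell(O_i)$. An omitted argument $\beta$ means $\beta_0$.

**Lemma 2.** *(i) The vector $\xi_B$ is an unbiased subsample function. Each coordinate, its gradient and its Hessian have norm at most $2r$. At $\beta_0$ each coordinate has variance at most $r$.*

*(ii) Every unbiased subsample function $\psi$ satisfies $E(\psi L_B^\top)=-E\dot\psi$. Whenever $\Sigma_\psi$ is defined,*
$$r^{-1}E(D_\psi^{-1}\psi-\mathcal I^{-1}L_B)^{\otimes2}=\Sigma_\psi-\mathcal I^{-1}. \tag{A7}$$

*Proof.* (i) At $\beta_0$ we may replace $N_i$ by $M_i$ in (6), since the compensators cancel. So (6) has mean zero and variance
$$E\int\sum_{i\in B}\{b_\iota(t,A_i,X_i)-\bar b_{B,\iota}(t)\}^2R_i\theta_i\,d\Lambda_0\le rE\delta\le r,$$
where we used $|b_\iota|\le1$. The first two derivatives of $\bar b_{B,\iota}$ are a weighted covariance and a weighted third central moment. Their norms are at most $1$ and $2$.

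Given $(T,C,X)$, the variable $A$ is uniform on $(0,T)$. The function $a\mapsto F_j(a)F_k\{(T-a)\wedge C\}$ is Lipschitz and vanishes at $0$ and $T$. Its derivative at $A$ thus has conditional mean zero. That derivative is $F_j'(A)F_k(U)-\delta F_j(A)F_k'(U)$, so $E\zeta_\iota=0$. Also $|\zeta_\iota|\le1$.

(ii) Along the path of Lemma 1, $E\{\psi(\beta_0+\epsilon c)\prod_{i\in B}\mathcal L_\epsilon(O_i)\}=0$. Differentiating at zero gives
$$E\Big\{\psi\sum_{i\in B}\ell(g)(O_i)\Big\}=-(E\dot\psi)c$$
for every bounded $h$. Let $\ell(g)$ tend to $c^\top\tilde\ell$ to obtain the first identity. Expanding the square and using $EL_B^{\otimes2}=r\mathcal I$ gives (A7). ∎

**Lemma 3.** *There is $c_1>0$ such that $-E\dot u_1(\beta)\succeq c_1\mathrm{Id}$ on $\Theta$. Moreover, $\|\check\beta-\beta_0\|=O_P(n^{-1/3})$.*

*Proof.* With $\varpi=e^{\beta^\top X_1}/(e^{\beta^\top X_1}+e^{\beta^\top X_2})$,
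$$-E\dot u_1(\beta)=2E\{\delta_1R_2(Y_1)\,\varpi(1-\varpi)(X_1-X_2)^{\otimes2}\}.$$
The factor $\varpi(1-\varpi)$ is bounded away from zero on $\Theta$. By (2), $E\{\delta_1R_2(Y_1)\mid X_1,X_2\}>0$. The first claim now follows from Assumption 2.

Put $\gamma_l=l^{-8/9}$ and $d_l=E\|\beta^{(l)}-\beta_0\|^2$. Projection onto $\Theta$ is nonexpansive, $Eu_l(\beta_0)=0$ and $\|u_l\|\le4$. Hence
$$d_l\le(1-2c_1\gamma_l)d_{l-1}+16\gamma_l^2.$$
For large $l$ we have $2c_1\gamma_l\le1$ and $\gamma_{l-1}\le\gamma_l(1+c_1\gamma_l)$. Then $d_{l-1}\le C_4\gamma_{l-1}$ implies $d_l\le C_4\gamma_l$, provided $C_4\ge16/c_1$. Thus $d_{n_0}=O(n_0^{-8/9})=O(n^{-2/3})$. ∎

Define the population quantities
$$D=-r^{-1}E\dot\xi_B,\qquad\Omega=r^{-1}E\xi_B^{\otimes2},\qquad W=(\Omega+\rho\,\mathrm{Id})^{-1}D,$$
$$J=W^\top D,\qquad\Sigma_n=J^{-1}W^\top\Omega WJ^{-1}.$$

**Lemma 4.** *There is $c_2>0$ such that, for all $r\ge2$, $K\ge p$ and $0<\rho\le1$,*
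$$J\succeq c_2\mathrm{Id},\qquad\mathcal I^{-1}\preceq\Sigma_n\preceq J^{-1}.$$
*If $r,K\to\infty$ and $\rho\to0$, then $J\to\mathcal I$.*

*Proof.* Fix a unit vector $c$. We use the formula
$$c^\top Jc=\max_{v\in\mathbb R^{2K}}\{2v^\top Dc-v^\top\Omega v-\rho\|v\|^2\}. \tag{A8}$$
The first $p$ rows of $D$ and the leading $p\times p$ block of $\Omega$ are the same matrix $\Upsilon_r$, and
$$r\,c^\top\Upsilon_rc=E\int\min_{z\in\mathbb R}\sum_{i\in B}(c^\top X_i-z)^2R_i\theta_i\,d\Lambda_0 .$$
Splitting $B$ into $\lfloor r/2\rfloor$ pairs and minimizing separately can only decrease the integrand. With Lemma 3 this gives $\sigma:=c^\top\Upsilon_rc\ge\frac23c^\top\Upsilon_2c\ge c_1/3$. Also $\sigma\le1$. Taking $v=(\sigma c^\top/2,0)^\top$ in (A8) yields $c^\top Jc\ge\sigma^2/2$, which proves the first bound.

The matrix $\Sigma_n$ equals $\Sigma_\psi$ for $\psi=W^\top\xi_B$, so $\Sigma_n\succeq\mathcal I^{-1}$ by (A7). Since $W^\top\Omega W\preceq J$, we also have $\Sigma_n\preceq J^{-1}$. In particular $J\preceq\mathcal I$.

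For the limit, fix an index $\iota$ and let $B=\{1,\dots,r\}$. The martingale isometry and exchangeability give
$$r^{-1}E\Big\{\xi_{B,\iota}-\sum_{i\in B}\phi_\iota(O_i)\Big\}^2=E\int\{\bar b_{B,\iota}(t)-e_\iota(t)\}^2R_1(t)\theta_1\,d\Lambda_0(t). \tag{A9}$$
For each $t\in(0,t_+)$, the strong law gives $\bar b_{B,\iota}(t)\to e_\iota(t)$ as $r\to\infty$. The squared difference is at most $4$, and $E\int R_1\theta_1\,d\Lambda_0\le1$. So (A9) tends to zero by dominated convergence.

Fix $\varepsilon>0$. By Theorem 2, some finite linear combination of the $\phi_\iota$ and $\zeta_\iota$ is within $\varepsilon$ of $c^\top\tilde\ell$ in $L_2(P)$. For large $K$, let $v\in\mathbb R^{2K}$ hold its coefficients, padded with zeros. By (A9),
$$\limsup r^{-1}E(v^\top\xi_B-c^\top L_B)^2\le\varepsilon^2.$$
Lemma 2(ii) gives
$$2v^\top Dc-v^\top\Omega v=c^\top\mathcal Ic-r^{-1}E(v^\top\xi_B-c^\top L_B)^2.$$
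Since $\|v\|$ is fixed and $\rho\to0$, formula (A8) shows that $\liminf c^\top Jc\ge c^\top\mathcal Ic-\varepsilon^2$. Together with $J\preceq\mathcal I$, this proves $J\to\mathcal I$. ∎

### Proof of Theorem 3

*Part (a).* Note that $mr/n\to1$. Put $\epsilon_n=K\sqrt r\,n^{-1/3}/\rho$. Assumption 4 gives
$$\epsilon_n\sqrt K\to0,\qquad\sqrt{K/\rho}=o(n^{1/6}). \tag{A10}$$

Let $\bar\xi_0$ and $\hat\Omega_0$ denote $\bar\xi$ and $\hat\Omega$ computed at $\beta_0$ instead of $\check\beta$. By Lemmas 2(i) and 3,
$$\|\hat D-D\|=O_P\{\sqrt K(m^{-1/2}+n^{-1/3})\}=O_P(\sqrt K\,n^{-1/3}).$$
Since $\|\xi_B\|^2\le8Kr^2$ and $E\|\xi_B\|^2\le2Kr$, the Frobenius norm satisfies
$$E\|\hat\Omega_0-\Omega\|_F^2\le\frac{E\|\xi_B\|^4}{mr^2}\le\frac{16K^2r}{m}.$$
Further,
$$\Delta^2:=\frac1{mr}\sum_B\|\xi_B(\check\beta)-\xi_B\|^2=O_P(Krn^{-2/3}).$$
The Cauchy–Schwarz inequality gives $\|\hat\Omega-\hat\Omega_0\|\le2\Delta(\operatorname{tr}\hat\Omega_0)^{1/2}+\Delta^2$, and $\operatorname{tr}\hat\Omega_0=O_P(K)$. As $r\le n^{1/3}$, these bounds combine to
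$$\|\hat\Omega-\Omega\|=O_P(K\sqrt r\,n^{-1/3}).$$

Let $Z=(\Omega+\rho\,\mathrm{Id})^{-1/2}$. Then $\|Z\|\le\rho^{-1/2}$, and $\|ZD\|^2=\|J\|$ is bounded by Lemma 4. The preceding bounds give, in operator norm,
$$Z(\hat\Omega+\rho\,\mathrm{Id})Z=\mathrm{Id}+O_P(\epsilon_n),\qquad Z\hat D=ZD+O_P(\epsilon_n).$$
Since $Z^{-1}\hat W=\{Z(\hat\Omega+\rho\,\mathrm{Id})Z\}^{-1}Z\hat D$ and $Z^{-1}W=ZD$, we obtain
$$Z^{-1}(\hat W-W)=O_P(\epsilon_n),\qquad\hat J-J=O_P(\epsilon_n),\qquad\hat W^\top\hat\Omega\hat W-W^\top\Omega W=O_P(\epsilon_n). \tag{A11}$$
By Lemma 4, $\hat J$ is invertible with probability tending to one, and $\hat\Sigma-\Sigma_n\to0$ in probability.

Taylor's theorem gives $\bar\xi=\bar\xi_0-\hat D(\check\beta-\beta_0)+\mathcal R$, with $\|\mathcal R\|=O_P(\sqrt K\,n^{-2/3})$. Hence
$$\hat\beta-\beta_0=\hat J^{-1}\hat W^\top(\bar\xi_0+\mathcal R).$$
Since $\|\hat W\|=O_P(\rho^{-1/2})$, (A10) gives $\hat W^\top\mathcal R=o_P(n^{-1/2})$. Also $E\|Z\bar\xi_0\|^2\le2K/(mr)$, so by (A10) and (A11),
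$$(\hat W-W)^\top\bar\xi_0=O_P(\epsilon_n\sqrt{K/n})=o_P(n^{-1/2}).$$
Finally, $W^\top\bar\xi_0=O_P(n^{-1/2})$ because $W^\top\Omega W\preceq\mathcal I$. With $\psi_B=J^{-1}W^\top\xi_B$, it follows that
$$\sqrt n(\hat\beta-\beta_0)=(mr)^{-1/2}\sum_B\psi_B+o_P(1). \tag{A12}$$

The $\psi_B$ are i.i.d., with mean zero and variance $r\Sigma_n$. They are uniformly bounded by $O(r\sqrt{K/\rho})=o(\sqrt n)$. The eigenvalues of $\Sigma_n$ are bounded away from zero and infinity. The Lindeberg–Feller theorem proves (a).

*Part (b).* Lemma 4 gives $\Sigma_n\to\mathcal I^{-1}$. By (A7),
$$E\Big\|(mr)^{-1/2}\sum_B(\psi_B-\mathcal I^{-1}L_B)\Big\|^2=\operatorname{tr}(\Sigma_n-\mathcal I^{-1})\to0.$$
Only $o(n)$ records lie outside the $m$ subsamples, so (A12) yields the stated expansion.

*Part (c).* Step 1 takes $O(n_0)$ operations and constant storage. In each subsample, sort the $2r$ entry and exit times once. The factor $e^{-jt}$ in $b_\iota$ is common to the whole risk set. Thus (6) and its derivative can be computed in one sweep of $O(r)$ operations for each index, using running sums of $e^{\check\beta^\top X}(1,X^\top)$ and $e^{\check\beta^\top X}X^\alpha e^{-kA}(1,X^\top)$. The control variates cost $O(rK)$ per subsample, and updating $\hat\Omega$ costs $O(K^2)$. The final linear algebra costs $O(K^3)$. Only the current subsample and the accumulated matrices are stored. ∎

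### Proof of Corollary 1

Take the path of Lemma 1. Let $\eta^\epsilon$ be (4) with the factor $e^{\epsilon g(t,X)}$ inserted in the integral and with $\bar x$ unchanged. Applying (2) under $P_\epsilon$ shows that $E(\eta^\epsilon\mathcal L_\epsilon)=0$.

Since $\omega\int_0^{Y\wedge\tau}w\,d\Lambda_0\le\Lambda_0(\tau)$, the function $\eta^\epsilon$ and its first two $\epsilon$-derivatives are bounded. Differentiating at zero and using (2) gives
$$E\{\eta_0\ell(g)\}=E[\delta I(Y\le\tau)\{X-\bar x(Y)\}g(Y,X)]=\Psi_0c.$$
Hence $E(\eta_0\tilde\ell^\top)=\Psi_0$, and
$$\operatorname{Var}(\mathcal I^{-1}\tilde\ell-\Psi_0^{-1}\eta_0)=\Sigma_{full}-\mathcal I^{-1}.$$
The result follows from the expansions in Theorems 1(a) and 3(b). ∎

### Proof of Theorem 4

We use a mixed second-order score, following the idea of Bhattacharyya (1946). Lemma 1 gives $\bar v<\infty$, and $\bar v>0$ because $\mathcal I$ is positive definite. Let $B=\{1,\dots,r\}$ and
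$$G=\Big\{\sum_{i=1}^r(X_i-EX)\Big\}\sum_{j=1}^r\ell(1)(O_j).$$

Multiply the baseline hazard by $e^\epsilon$, and reweight the law of $X$ by $1+z^\top(x-EX)$. For small $\epsilon$ and $z\in\mathbb R^p$, this gives a law in the model with the same $\beta_0$. Therefore
$$E\Big[\psi\prod_{i=1}^r\{1+z^\top(X_i-EX)\}\mathcal L_\epsilon(O_i)\Big]=0,$$
where $\mathcal L_\epsilon$ corresponds to $g=1$. Differentiating at zero, first in $\epsilon$ and then in $z$, gives $E(\psi G^\top)=0$.

In the expansion of $E(L_BG^\top)$ all three factors are centred, so only terms with three equal indices survive. Since $X\ell(1)=\ell(X)$ and $\ell(1)\in\mathcal H$,
$$E(L_BG^\top)=rE[\tilde\ell\,\{\ell(X)-\ell(1)EX\}^\top]=r\mathcal I.$$
Conditioning on the covariates gives $EG^{\otimes2}\preceq r^2\bar v\operatorname{Var}(X)$.

Put $\Delta=D_\psi^{-1}\psi-\mathcal I^{-1}L_B$, so that $E(\Delta G^\top)=-r\,\mathrm{Id}$. For $c\ne0$, let $c'=\operatorname{Var}(X)^{-1}c$. The Cauchy–Schwarz inequality yields
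$$r^2(c^\top c')^2\le E(c^\top\Delta)^2\,E(c'^\top G)^2\le E(c^\top\Delta)^2\,r^2\bar v\,c^\top c'.$$
Thus $E\Delta^{\otimes2}\succeq\bar v^{-1}\operatorname{Var}(X)^{-1}$, and (A7) gives the bound. The choice $\psi=W^\top\xi_B$ gives the assertion for $\Sigma_n$. ∎
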